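# A sharp limit on the candidate set of compressive hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive Hard Thresholding Pursuit (CHTP) selects $\beta\ge s$ indices, solves a least squares problem on them, and prunes the result to $s$ indices. For a large $m\times N$ Gaussian matrix, its published guarantee requires $\beta<0.046m$. We study how far $\beta$ can be increased when the measurements are exact and $N/m\to\lambda\in(1,\infty)$. If $s/m$ is sufficiently small and $\beta\le m-(4+\varepsilon)s$, then with high probability CHTP recovers every $s$-sparse signal from every $s$-sparse starting point. If $s\to\infty$, $s\le\sqrt m$ and $m-(4-\varepsilon)s\le\beta\le m$, then with high probability there is a signal for which CHTP has a fixed point that misses the whole support. Thus the constant $4$ is optimal in this range. For $s\to\infty$ with $s\le m^{1-\varepsilon}$, the order $s$ of the gap $m-\beta$ remains optimal.

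**Keywords:** compressive sensing; compressive hard thresholding pursuit; Gaussian matrix; sharp threshold; spurious fixed point

**Mathematics Subject Classification:** 94A12, 90C26, 60B20.

## 1. Introduction

The recovery of an $s$-sparse signal $x\in\mathbb R^N$ from $m<N$ measurements $y=Ax$ is commonly modelled by
$$\min\{\|y-Az\|_2:\ \|z\|_0\le s\}.$$
Standard methods include Hard Thresholding Pursuit (HTP) [2], subspace pursuit [3] and CoSaMP [4]. Geng, Zhou, Sun and Tang [1] introduced CHTP, which adds to HTP a least squares step on a candidate set of size $\beta\ge s$. They proved recovery from every $s$-sparse starting point when the restricted isometry constant satisfies $\delta_{2s+\beta}<0.4715\ldots$.

For a normalized Gaussian matrix, a fixed set of $\beta$ columns has norm about $1+\sqrt{\beta/m}$. The condition of [1] therefore forces $\beta<0.046m$, and even $\delta_\beta<1$ forces $\beta<0.172m$. The experiments of [1], with $N=2m$, show a different behaviour: CHTP still works with very large candidate sets, and collapses abruptly when $\beta$ is close to $m$. This raises the question of the largest $\beta$ for which uniform recovery survives.

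Existing analyses of related methods use restricted isometry constants [5], restricted condition numbers [6] or asymmetric isometry constants [7]. They need control of all submatrices of a given size. This is too costly near $\beta=m$, where the worst submatrix has an exponentially small singular value [8]. The blow-up of least squares on a single nearly square design is also well known [9]. For CHTP, the relevant submatrices are those that the iteration can select, and an error matters only if it persists.

We answer the question for Gaussian matrices with $N/m\to\lambda\in(1,\infty)$ and exact measurements. With probability tending to one:

- If $s\le c(\lambda,\varepsilon)m$ and $s\le\beta\le m-(4+\varepsilon)s$, every $s$-sparse signal is recovered from every $s$-sparse start (Theorem 3.1).
- If $s\to\infty$, $s\le m^{1-\varepsilon}$ and $0\le m-\beta\le(4-\varepsilon)s\min\{1,\ln(m/s)/\ln s\}$, some signal has a spurious fixed point (Theorem 4.1).

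For $1\ll s\le\sqrt m$, the threshold is therefore $\beta=m-(4+o(1))s$.

The constant has a short explanation. Choosing a support and its coefficients produces about $(m/s)^{2s}$ candidate sets. The selection step reduces the error by about $\sqrt{s/m}$, and least squares undoes this gain with probability about $(s/m)^{(m-\beta)/2}$. The choice of the current support gives more candidate sets, but the same factor is lost in reproducing that support.

Excluding fixed points by a union bound goes back to the work of Cartis and Thompson [10] on iterative hard thresholding. Here we must also exclude cycles. The splitting in Lemma 3.1 adapts an idea of Rudelson and Vershynin [11]. The lower bound uses planting and second moments, as in random constraint satisfaction [12]. Lemma 4.1 is related to the sampling of the sphere by random subspaces in [13].

Throughout, $A$ has independent $N(0,1/m)$ entries and columns $a_j$, $N/m\to\lambda\in(1,\infty)$, and
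$$d:=m-\beta\ge0,\qquad L:=\ln(m/s).$$
Unmarked norms are Euclidean or operator norms. We write $\mathbb R^J$ for the vectors supported on $J$, $\bar J$ for the complement of $J$, and $G^+$ for the pseudoinverse of $G$. The set $\mathcal L_k(v)$ indexes the $k$ largest absolute entries of $v$, with ties resolved by the smallest index. The positive constants $c,C$ depend only on $\lambda$ unless stated otherwise, and may change between occurrences.

Section 2 recalls the algorithm and decomposes its compressive step. Section 3 proves recovery, and Section 4 proves the lower bound.

## 2. Compressive Hard Thresholding Pursuit

**Algorithm: CHTP [1].** Given $A$, $y$, $s\le\beta$ and an $s$-sparse $x^0$, repeat
$$\begin{aligned}U^{n+1}&:=\mathcal L_\beta(x^n+A^T(y-Ax^n)),&u^{n+1}&:=A_{U^{n+1}}^+y,\\ T^{n+1}&:=\mathcal L_s(u^{n+1}),&x^{n+1}&:=A_{T^{n+1}}^+y.\end{aligned}$$

For an $s$-sparse $x$ and $|T|\le s$, put
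$$h:=x-A_T^+Ax,\quad r:=Ah,\quad p:=A_T^+Ax+A^Tr,\quad U:=\mathcal L_\beta(p),\quad \tau:=\min_{j\in U}|p_j|,\quad u:=A_U^+Ax.$$
We call $(x,T)$ a *state* if $r\ne0$. Every iteration from $x^n\ne x$ with $n\ge1$ is described by the state $(x,T^n)$. Primes refer to a second state.

We use the following standard facts. In the first three, $G$ is an $i\times j$ standard Gaussian matrix with $i\ge j$.

- **(F1)** Its singular values lie within $\sqrt j+t$ of $\sqrt i$, except with probability $2e^{-t^2/2}$ [14, Theorem 9.26].
- **(F2)** For $j\ge2$, $\ \mathbb P\big(\sigma_{\min}(G)\le\frac{i-j+1}{et\sqrt i}\big)\le t^{-(i-j+1)}$ [15, Proposition A.3].
- **(F3)** If $g$ is an independent standard Gaussian vector, then $G^+g$ has the law of a standard Gaussian vector divided by an independent $\chi_{i-j+1}$ variable. This follows from [16, Theorem 3.2.12].
- **(F4)** Take $n$ independent points with law $\mu$, and a class of sets with shatter coefficient $\mathbb S$. Except with probability $4\mathbb S(2n)e^{-t}$, every set $\mathcal H$ of the class contains at least $n\mu(\mathcal H)-2\sqrt{n\mu(\mathcal H)t}$ of the points [17, Theorem 5.1].

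By the Gaussian restricted isometry bound [14, Theorem 9.27], there is $c_0>0$ such that, for $\beta\le c_0m$, the contraction factor in [1, Corollary 3.1] is at most $1/2$ with probability at least $1-2e^{-cm}$. In the lemmas we therefore assume $\beta\ge c_0m$. We also assume that $m$ and $L$ are large.

**Lemma 2.1.** *With probability at least $1-e^{-sL}$, we have $\|A\|\le C$, $\delta_{4s}\le\delta:=C\sqrt{sL/m}$, and the following.*

*(i) Every state satisfies $c\le\sqrt m\,\tau/\|r\|\le C$.*

*(ii) For any two states, let $\phi\in[0,\pi/2]$ be the angle between the lines through $r$ and $r'$. Then $U\Delta U'$ has at least $cm\sin\phi-CsL$ elements greater than $N/2$. If $\beta/m\to1$, $s/m\to0$ and $\cos\phi\to0$, then $|U\setminus U'|\ge(1-1/\lambda-o(1))m$.*

*(iii) If $\Gamma,O$ are disjoint, $2\le|\Gamma|\le cm$ and $|O|\ge c_0m/2$, then the singular values of $A_\Gamma$ and $A_\Gamma^+A_O$ lie in $[c,C]$.*

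*Proof.* The bounds on $\|A\|$, $\delta_{4s}$ and $A_\Gamma$ follow from (F1) and a union bound. The components of $A_O$ in the range of $A_\Gamma$ form a Gaussian matrix. Applying (F2) with a large constant $t$ to at most $3^N$ pairs proves (iii).

Condition on a set of $4s$ columns. Consider Boolean combinations of at most eight halfspaces whose normals lie in their span. This class has $\mathbb S(2N)\le e^{CsL}$. Apply (F4) with $t=CsL$ to the remaining columns, and also to the remaining columns of index greater than $N/2$. A union bound makes the conclusions valid for all sets of $4s$ columns.

Now put $t:=\sqrt m\,\tau/\|r\|$. Among the indices $j\notin T$, at most $\beta$ satisfy $|a_j^Tr|>\tau$, and at most $N-\beta$ satisfy $|a_j^Tr|<\tau$. Hence a standard normal $g$ satisfies
$$\mathbb P(|g|>t)=\beta/N+O(\delta),\tag{2.1}$$
which gives (i).

For (ii), write $g'=g\cos\phi+g''\sin\phi$, with $g''$ standard normal and independent of $g$. Let $b=\min\{t,t'\}/2$.

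- If $t'\ge t\cos\phi$, then $g\in(t,t+b\sin\phi)$ and $g''\in(-2b,-b)$ imply $|g|>t$ and $|g'|<t'$.
- Otherwise, $g\in(t-b\sin\phi,t)$ and $g''\in(b,2b)$ imply $|g|<t$ and $|g'|>t'$.

Either event has probability at least $c\sin\phi$, so (F4) gives the first claim. Under the hypotheses of the second, (2.1) gives $\mathbb P(|g|>t,|g'|<t')\to\lambda^{-1}(1-\lambda^{-1})$, and (F4) applies again. □

We next separate the randomness that selects $U$ from the randomness that governs $u$. Fix a set $\Gamma$ of size $k$, and put
$$m':=m-k,\qquad D:=A_\Gamma^+A_{\bar\Gamma},\qquad \mathcal F:=(A_\Gamma,D).$$
Let $B$ consist of the coordinates of $A_{\bar\Gamma}$ in the orthogonal complement of the range of $A_\Gamma$. Given $\mathcal F$, it is an $m'\times(N-k)$ matrix with independent $N(0,1/m)$ entries. For states with $\operatorname{supp}(x)\cup T\subseteq\Gamma$, the vector $p$ depends on $A$ only through $\mathcal F$.

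For a candidate set $U$, define
$$O:=U\setminus\Gamma,\qquad K:=\{z\in\mathbb R^O:(Dz)_{\Gamma\setminus U}=0\},\qquad E:=\mathbb R^O\cap K^\perp.$$
For $z\in K$, put $z^\sharp:=z-Dz\in\mathbb R^U$. Let $\Pi$ and $Q$ be the orthogonal projectors onto $K$ and $(BK)^\perp$.

We only consider cases in which the singular values of $A_\Gamma$ and $D_O$ lie in $[c,C]$. This condition depends only on $\mathcal F$ and $U$, and is supplied by Lemma 2.1(iii). It gives $\dim K=m'-d$ and $\dim E\le k$.

**Lemma 2.2.** *Let $\operatorname{supp}(x)\subseteq\Gamma$ and $f:=x_{\bar U}$. Define $v_0\in E$ by $(Dv_0)_{\Gamma\setminus U}=f$. Then*
$$u=x_U+w+z^\sharp,\qquad z=-(B|_K)^+Bv,$$
*where $w\in\mathbb R^{U\cap\Gamma}\oplus E$ and $v:=w_O$. The vector $w$ depends on $B$ only through $QB|_E$, and*
$$\|w\|\le C\|f\|,\qquad \|v-v_0\|\le C\|QBv_0\|.$$

*Proof.* Each vector in $\mathbb R^U$ has a unique representation $x_U+w+z^\sharp$ with $w\in\mathbb R^{U\cap\Gamma}\oplus E$ and $z\in K$. With $\Psi w:=w_\Gamma+Dv$, its squared residual is
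$$\|A_\Gamma(\Psi w-f)\|^2+\|Bv+Bz\|^2.$$
Minimizing over $z$ gives the stated formula and replaces the last term by $\|QBv\|^2$.

For $v\in E$ we have $\|(Dv)_{\Gamma\setminus U}\|\ge c\|v\|$. Thus $\Psi$ is a bijection onto $\mathbb R^\Gamma$ with $\|\Psi^{-1}\|\le C$. Comparing the minimizer with $w=0$ gives the first bound. Comparing it with $w=\Psi^{-1}f$ gives the second. □

## 3. Convergence analysis

In this section $|\Gamma|=3s$ and $d\ge s$. The number $\eta>0$ is small and fixed, and $L$ is large in terms of $\eta$. Put
$$X_U:=(B|_K)^+B|_E,\qquad \Lambda_U:=1+\sqrt{s/m}\,\|X_U\|.$$
In the next two lemmas we condition on $\mathcal F$ and fix the candidate sets.

**Lemma 3.1.** *For $t\ge1$,*
$$\mathbb P(\Lambda_U>CLt)\le t^{-(d+1)}+e^{-sL^2}.$$
*If $|U\setminus U'|\ge2sL^2$, then*
$$\mathbb P(\Lambda_U\Lambda_{U'}>CL^2t)\le\eta^{-2}t^{-(1-\eta)(d+1)}+e^{-sL^2}.$$

*Proof.* Split $K=K_1\oplus K_2$ orthogonally, with $\dim K_1=q:=\lceil sL^2\rceil$. Let $Q_2$ project onto $(BK_2)^\perp$, which has dimension $q+d$. Solving first for the $K_1$ component gives
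$$\|X_U\|\le(1+Y)\left(1+\frac{\|Q_2B|_E\|}{\sigma_{\min}(Q_2B|_{K_1})}\right),\qquad Y:=\|(B|_{K_2})^+B|_{K_1\oplus E}\|.$$
Apply (F3) on a $1/2$-net of the unit sphere of $K_1\oplus E$, which has at most $5^{q+3s}$ points. Chi-square tail bounds and (F1) give
$$Y\le C\sqrt{m/q},\qquad\|Q_2B|_E\|\le C\sqrt{(q+d)/m},$$
except with probability $e^{-q}/2$. On this event $\Lambda_U\le CL\Theta$, where
$$\Theta:=\max\left\{1,\ \frac{d+1}{e\sqrt{m(q+d)}\,\sigma_{\min}(Q_2B|_{K_1})}\right\}.$$

Given $B|_{K_1^\perp}$, the map $Q_2B|_{K_1}$ is a $(q+d)\times q$ Gaussian matrix. Hence $\Theta$ is independent of $B|_{K_1^\perp}$, and $\mathbb P(\Theta>t)\le t^{-(d+1)}$ by (F2). This proves the first claim.

For the second, choose $K_1$ inside $K\cap\mathbb R^{O\setminus O'}$, whose dimension is at least $2sL^2-6s\ge q$. Then $K'\perp K_1$, so $\Theta$ and $\Theta'$ are independent. Each has moment of order $(1-\eta)(d+1)$ at most $1/\eta$. Markov's inequality finishes the proof. □

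**Lemma 3.2.** *The range $\mathcal X$ of $X_U$ is independent of $\Lambda_U$. Except with probability $e^{-10sL}$, every unit vector $z\in\mathcal X$ satisfies:*

*(a) $\|z^\sharp_J\|\le C\sqrt{sL/m}$ whenever $|J|\le2s$;*

*(b) at least $2s$ entries of $z$ have modulus at least $(1-\eta)\sqrt{2L/\beta}$.*

*Moreover, for a fixed linear map $P:K\to\mathbb R^j$ with $j\le s$ and $\|P\|\le1+\eta$,*
$$\mathbb P\left(\|P|_{\mathcal X}\|\ge(\sqrt{2j}-4\eta\sqrt s)\sqrt{L/\beta}\right)\le e^{-jL+C\eta sL}.\tag{3.1}$$

*Proof.* The law of $X_U$ is invariant under rotations of $K$. So $\mathcal X$ is a uniform subspace of $K$, of dimension at most $3s$, independent of $\Lambda_U$.

Represent $\mathcal X$ as the image of a uniformly random isometry, and take the image of a fixed $c\eta$-net of the unit sphere. This net has at most $(C/\eta)^{3s}$ points. Each has the law of $\Pi g/\|\Pi g\|$, where $g$ is standard Gaussian in $\mathbb R^O$. Except with probability $2e^{-c\eta^2m}$, the ratio $\|\Pi g\|/\sqrt\beta$ is within $\eta/8$ of $1$.

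A map $P$ of rank at most $j$ satisfies $\|P\Pi g\|\le\|P\|(\sqrt j+t)$ except with probability $e^{-t^2/2}$. Taking $t=C\sqrt{sL}$ and summing over the net and the sets $J$ proves (a). Taking $t=(\sqrt{2jL}-C\eta\sqrt{sL})_+$ proves (3.1).

The number of indices with $|g_i|\ge(1-\eta/4)\sqrt{2L}$ is binomial with mean at least $se^{\eta L/4}$. Except with probability $e^{-csL^2}$, this number exceeds $2sL^2$ and $\|g-\Pi g\|^2\le sL^2$. Projection then changes at most $sL^2$ entries by more than $1$. So every net point has at least $3s$ entries of modulus at least $(1-\eta/2)\sqrt{2L/\beta}$, outside the permitted exceptional probability.

By (a), moving from a net point to a nearby unit vector of $\mathcal X$ changes at most $s$ entries by more than $(\eta/2)\sqrt{2L/\beta}$. This proves (b). □

**Theorem 3.1.** *For $\lambda>1$ and $\varepsilon\in(0,1)$, there is $c(\lambda,\varepsilon)>0$ with the following property. Suppose that $m$ is large, $s\le c(\lambda,\varepsilon)m$, and*
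$$s\le\beta\le m-(4+\varepsilon)s.$$
*With probability at least $1-(s/m)^{\varepsilon s/4}$, for all $s$-sparse $x\ne0$ and all $s$-sparse $x^0$, CHTP with $y=Ax$ recovers $x$ in at most*
$$2\lceil\log_2(\|x\|/\theta)\rceil+5$$
*iterations, where $\theta:=\min_{x_i\ne0}|x_i|$.*

*Proof.* We show that, for all $n\ge1$,
$$\min\{\|x^{n+1}-x\|,\|x^{n+2}-x\|\}\le\tfrac12\|x^n-x\|.\tag{3.2}$$
This suffices. Indeed, $\|x^1-x\|\le2\|x\|$ by [1, Lemma 3.4]. An error below $\theta$ forces $\operatorname{supp}(x)\subseteq T^n$, hence $x^n=x$, and $x$ is a fixed point.

For $\beta\le c_0m$, (3.2) follows from [1, Corollary 3.1]. Assume otherwise, and work on the event of Lemma 2.1. Let $S\supseteq\operatorname{supp}(x)$ have size $s$.

*Step 1: counting candidate sets.* For fixed $S,T$, the vector $p$ is linear in $x\in\mathbb R^S$. After scaling so that $\tau=1$, the signs of the $2N$ affine functions $p_i\pm1$ determine $U$. A family of $l\ge j$ affine functions on $\mathbb R^j$ has at most $(2el/j)^j$ sign patterns. Hence there are at most $e^{sL+Cs}$ possible sets $U$. Treating $\tau'$ as one more variable, there are at most $e^{(s+1)L+Cs}$ pairs $(U,U')$ arising from a common $x$, for fixed $S,T,T'$.

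The list of sets $U$ for $(S,T)$ is determined by $A_{S\cup T}$ and the components of the other columns orthogonal to the range of $A_T$. Their components in that range remain independent and Gaussian. By (F1) and a union bound, $\|A_T^TA_{U\setminus(S\cup T)}\|\le1+C\delta$ for all states, except with probability $e^{-sL}$. Since $\|D_O-A_\Gamma^TA_O\|\le C\delta$, we obtain, whenever $\Gamma\supseteq S\cup T$,
$$\|(Dz)_T\|\le(1+\eta)\|z\|\qquad(z\in K).\tag{3.3}$$
There are at most $e^{4sL+Cs}$ choices of $(\Gamma,S,T,U)$. We may therefore also assume Lemma 3.2(a),(b) for all of them.

*Step 2: one iteration.* Let $T=T^n$, $T'=T^{n+1}$ and $h'=x-x^{n+1}$. We may assume $h,h'\neq0$. Since $\mathcal L_s(p)\subseteq U$, [1, Lemma 3.3] with candidate size $s$ gives $\|f\|\le\sqrt2\,\delta\|h\|$. By [1, Lemmas 3.2 and 3.4], $\|h'\|\le C\|(u-x)_{S\cup T'}\|$. Our Lemmas 2.2 and 3.2(a) then give
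$$\|h'\|\le C\delta\|h\|+C\sqrt{sL/m}\,\|z\|\le CLe^{-L/2}\Lambda_U\|h\|.\tag{3.4}$$

*Step 3: the support barely moves.* Suppose that $|T'\setminus T|\le s/L$ and $\|h'\|>\|h\|/2$. By (3.4),
$$\Lambda_U\ge ce^{L/2}/L,\qquad \|w\|\le C\delta\|h\|\le\eta\sqrt{sL/\beta}\,\|z\|.$$
On $O$ we have $u=w+z$. By Lemma 3.2(b), at least $s$ entries of $u$ have modulus at least $(1-2\eta)\sqrt{2L/\beta}\,\|z\|$. So do all entries indexed by $T'$.

Put $F:=(T\cap T')\setminus S$ and $j:=|F|$. Since $u_F=w_F-(Dz)_F$,
$$\|(Dz)_F\|\ge(\sqrt{2j}-4\eta\sqrt s)\sqrt{L/\beta}\,\|z\|.$$
By (3.3), this is an event of the form (3.1). Given $\mathcal F$, that event is independent of $\Lambda_U$.

As $|T\setminus(S\cup F)|\le s/L$, there are at most $e^{(s+j)L+Cs}$ triples $(S,T,F)$ with $|F|=j$. Fix one $\Gamma\supseteq S\cup T$ for each. By Step 1 and Lemma 3.1, this case has total probability at most
$$\sum_{j=0}^s e^{(2s+j)L+Cs}\,e^{-jL+C\eta sL}\left(e^{-(1/2-\eta)(d+1)L}+e^{-sL^2}\right)\le e^{-(\varepsilon/2-C\eta)sL}.$$

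*Step 4: the support moves.* Suppose that $|T'\setminus T|>s/L$. For $i\in T'\setminus T\subseteq U$, we have $|a_i^Tr|\ge\tau$ and $a_i^Tr'=0$. Here the inclusion $T'\subseteq U$ is justified as follows. We only need to consider $\|h'\|>\|h\|/2$, and then $u$ has at least $s$ nonzero entries, as in Step 3. Therefore
$$\tau\sqrt{s/L}\le\|A_{T'}^Tr\|\le2\|r\|\sin\phi.$$
Lemma 2.1 gives $|U\Delta U'|\ge c\sqrt{sm/L}-CsL\ge4sL^2$.

Fix one $\Gamma\supseteq S\cup T\cup T'$. If (3.2) fails, two applications of (3.4) give $\Lambda_U\Lambda_{U'}\ge ce^L/L^2$. By Step 1 and Lemma 3.1, this case has total probability at most
$$e^{(4s+1)L+Cs}\left(\eta^{-2}e^{-(1-\eta)^2(d+1)L}+e^{-sL^2}\right)\le e^{-(\varepsilon-C\eta)sL}.$$

Choose $\eta$ to be a small multiple of $\varepsilon$, and then take $L$ large. The exceptional probabilities sum to at most $e^{-\varepsilon sL/4}$. □

## 4. Spurious fixed points

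Fix $\varepsilon\in(0,1)$, put $L_*:=\max\{L,\ln s\}$, and assume
$$s\to\infty,\qquad s\le m^{1-\varepsilon},\qquad 0\le d\le(4-\varepsilon)sL/L_*.\tag{4.1}$$
Let $\gamma:=\varepsilon/4$, and fix $\eta>0$ sufficiently small in terms of $\lambda,\varepsilon$. Constants may now depend on $\varepsilon$, but not on $\eta$. Factors $C^s$, $m^C$ and $m^{C\eta s}$ are all absorbed in $e^{C\eta sL}$.

We will force a suitable vector into the kernel of $B$ and show that it creates a fixed point. The first lemma transfers this conclusion to an unmodified Gaussian matrix.

**Lemma 4.1.** *Let $G$ be an $m'\times N'$ Gaussian matrix with $N'/m'\to\lambda$. Let $z,z'$ be independent unit vectors with a common law $\pi$, independent of $G$. Suppose that*
$$\mathbb E(1-\langle z,z'\rangle^2)^{-m'/2}\le(1-1/\lambda)^{-1/2}+o(1).\tag{4.2}$$
*Then events of probability $o(1)$ for $G(I-zz^T)$ have probability $o(1)$ for $G$.*

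*Proof.* Suppose first that $\pi$ has a bounded density $\psi$ with respect to the uniform law. The likelihood ratio of $\ker G(I-zz^T)$ with respect to $\ker G$ is the average of $\psi$ over the unit sphere of the kernel.

In dimension $j$, the inner product of two independent uniform unit vectors has density $b_j(1-t^2)^{(j-3)/2}$, where $b_j\sim\sqrt{j/(2\pi)}$. By rotation invariance, the second moment of the likelihood ratio is
$$\frac{b_{N'-m'}}{b_{N'}}\,\mathbb E(1-\langle z,z'\rangle^2)^{-m'/2}\le1+o(1).$$
Hence the laws of the two kernels are at total variation distance $o(1)$.

For general $\pi$, average over rotations in a small neighbourhood of the identity. The left side of (4.2) is a nonnegative combination of the quantities $\|\mathbb Ez^{\otimes j}\|^2$, so averaging does not increase it. Shrink the neighbourhood and use lower semicontinuity of total variation.

Each of the two matrices has the form $W^{1/2}\Phi$. Here the rows of $\Phi$ are a uniform orthonormal basis of the orthogonal complement of the kernel, and $W$ is an independent Wishart matrix. It has $N'$ degrees of freedom for $G$, and $N'-1$ for $G(I-zz^T)$. The likelihood ratio of the first Wishart law to the second is proportional to $(\det W)^{1/2}$. By the Bartlett decomposition [16], its second moment is
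$$\prod_{i=N'-m'}^{N'-1}\frac{i}{(\mathbb E\chi_i)^2}\le\prod_{i=N'-m'}^{N'-1}\frac{i+1}{i}=\frac{N'}{N'-m'}\le C.$$
The Cauchy–Schwarz inequality completes the proof. □

We now construct a large family of states. Partition $\Gamma=\{1,\dots,k\}$ into $\Gamma_1,\Gamma_2,M$, where
$$|\Gamma_1|=|\Gamma_2|=\lfloor m^{1-\eta}\rfloor,\qquad |M|=\lceil\eta s\rceil.$$
Draw $\omega=(\tilde x,T)$ as follows.

1. Choose $S_0\subseteq\Gamma_1$ uniformly, with $|S_0|=s-|M|$. Give $\tilde x\in\mathbb R^{S_0}$ independent entries uniform on $[1,2]$, and put $\tilde y:=A\tilde x$.
2. Choose $T$ uniformly among the $s$-subsets of the pool $\{j\in\Gamma_2:\ C_1\le\sqrt m\,a_j^T\tilde y/\|\tilde y\|\le2C_1\}$, where $C_1$ is a large constant.
3. Put $b:=A_{T\cup M}^+\tilde y$, $\ x:=\tilde x-b_M$ and $x^0:=b_T$.

Then $x$ is $s$-sparse, $x^0=A_T^+Ax$, $h=\tilde x-b$ and $p_M=0$. In particular, $M\cap U=\emptyset$. Call $\omega$ *admissible* if the pool has at least $c|\Gamma_2|$ elements and
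$$T\subseteq U,\qquad \min_{j\in T}|b_j|\ge\sqrt{s/m},\qquad \|x_M\|\ge c\sqrt\eta\,s/\sqrt m,\tag{4.3}$$
$$\|(D_OD_O^T-I)v\|\le m^{-\eta/3}\|v\|\qquad(v\in\mathbb R^{\Gamma\setminus S_0}).\tag{4.4}$$

**Lemma 4.2.** *With probability tending to one, $\mathcal F$ has the following properties. All columns of $D$ have norm at most $C\sqrt{k/m}$, and $\omega$ is admissible with probability at least $1/2$. For two independent draws conditioned to be admissible, $q:=\max\{|O\setminus O'|,|O'\setminus O|\}$ satisfies*
$$\mathbb P(q\le sm^\eta)\le e^{-(3-C\eta)sL},\qquad \mathbb P(q\le m^{1-\gamma})\le e^{-(1+\gamma-C\eta)sL},\qquad \mathbb P(q\le cm)\le e^{-sL/3}.$$
*Moreover, $q\ge(1-1/\lambda-o(1))m$ with probability $1-o(1)$.*

*Proof.* The column bound and the size of the pool follow from Gaussian and binomial tails. We show that (4.3) and (4.4) hold with probability $1-o(1)$ jointly over $A$ and $\omega$. Markov's inequality then gives the admissibility claim.

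Write $A_{T\cup M}=\tilde yg^T/\|\tilde y\|+\tilde A$, where the columns of $\tilde A$ are orthogonal to $\tilde y$. These columns are Gaussian and independent of $g$. With $W:=\tilde A^T\tilde A$,
$$b=\|\tilde y\|\,W^{-1}g/(1+g^TW^{-1}g).$$
With high probability, $\|g\|$ and $\|W^{-1}-I\|$ are at most $C\sqrt{s/m}$, and $\|g_M\|\ge c\sqrt{\eta s/m}$. The component of $W^{-1}g$ orthogonal to $g$ has a uniform direction in $g^\perp$. Its entries are therefore $O(\sqrt{s\ln m}/m)=o(m^{-1/2})$. Thus, uniformly in $j$,
$$b_j=\|\tilde y\|\big((1+o(1))g_j+o(m^{-1/2})\big).$$
Since $\|\tilde y\|\asymp\sqrt s$ and $\tau\le C\|\tilde y\|/\sqrt m$, this gives (4.3) when $C_1$ is large.

Given $A_\Gamma$ and $\omega$, the set $O$ depends only on the components of the other columns along $r$. Their remaining $k-1$ components in the range of $A_\Gamma$ are independent Gaussians. As $|O|=m-O(k)$, (F1) gives
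$$D_OD_O^T=I+\alpha_0hh^T/\|r\|^2+O(\sqrt{k/m}),\qquad|\alpha_0|\le C,$$
in operator norm. Together with $\|h_{\Gamma\setminus S_0}\|=\|b\|\le C\sqrt{s/m}\,\|r\|$, this proves (4.4).

Now fix $\omega'$ and suppose that $q\le q_0$. Put $\Delta:=(q_0+sL)/m$. Lemma 2.1 gives $\|h-th'\|\le C\Delta\sqrt s$ for some real $t$. Consequently,
$$|S_0\setminus S_0'|\le C\Delta^2s,\qquad |T\setminus T'|\le C\Delta^2m,$$
and $\tilde x$ lies within $C\Delta\sqrt s$ of the span of $h'_{S_0}$. Before conditioning on admissibility, which costs a factor at most $2$, we have three bounds.

- The probability that $|S_0\cap S_0'|\ge j$ is at most $e^{-jL+C\eta sL}$.
- Given $S_0$, the condition on $\tilde x$ has probability at most $\sqrt s\,(C\Delta)^{|S_0|-1}$, by comparing volumes.
- Given $\tilde x$ with a pool of size at least $c|\Gamma_2|$, the probability that $|T\cap T'|\ge j$ is at most $e^{-jL+C\eta sL}$.

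For $q_0=sm^\eta$, both set differences are $o(s)$, and each of the three bounds is at most $e^{-(1-C\eta)sL}$. For $q_0=m^{1-\gamma}$, use the first two bounds and $\Delta\le Ce^{-\gamma L}$. For $q_0=cm$, use the first with $j=s/2$.

Finally, $|S_0\cap S_0'|=o(s)$ in probability and $\|b\|\le C\delta\sqrt s$. Thus $\cos\phi\to0$ in probability, and Lemma 2.1(ii) gives the last claim. □

Fix such an $\mathcal F$, and draw $\omega$ conditioned to be admissible. The column bound and the inclusion $\ker D_O\subseteq K$ give
$$\Pi_{jj}\ge1-Ck/m,\qquad\|\text{row $j$ of }D_O^+\|\le C\sqrt{k/m}\qquad(j\in O).\tag{4.5}$$
Set
$$\zeta:=\sqrt{2(1+\eta)L},\qquad \kappa:=m^{-\eta}\sqrt{d+1}\,e^{-L_*/2}\le3m^{-\eta}\min\{1,s/\sqrt m\}.$$
Let $J$ consist of the first $d+2$ indices outside $\Gamma\cup U$. With $v_0$ from Lemma 2.2, put $H:=\operatorname{span}(v_0)\oplus\mathbb R^J$, so that $H\perp K$.

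The vector to be planted is $z:=z_1+z_2+z_3$. Given $\omega$, its three parts are independent and are defined as follows.

- $z_1$ is standard Gaussian in $K$, conditioned on $|(z_1^\sharp)_j|\le1$ for $j\in S_0\cup T$ and $|(z_1^\sharp)_j|\le\zeta$ for all other $j$.
- $z_2:=(\zeta+3)D_O^+\sigma$, where $\sigma\in\mathbb R^T$ has independent random signs. Since $T\subseteq U$, we have $z_2\in K$.
- $z_3:=t(v_0/\|v_0\|+\xi)$, where $t$ is uniform on $\{\kappa\le|t|\le2\kappa\}$ and $\xi$ is independent and uniform in the ball of radius $m^{-\eta}$ in $\mathbb R^J$.

Šidák's inequality [18] bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. By (4.4), the event defining $z_1$ thus has probability at least $c^{2s}(1-e^{-L})^N\ge e^{-Cs}$. Anderson's inequality [19] says that translating a symmetric convex set cannot increase its Gaussian measure. It gives
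$$\mathbb Ee^{\langle v,z_1\rangle}\le e^{\|\Pi v\|^2/2}.\tag{4.6}$$
Also, $\|z_2\|^2\le2(1+2\eta)sL$ by (4.4).

Call the draw *regular* if
$$\big|\|z\|^2-m'\big|\le Lm^{1-2\gamma},\qquad|\langle z_1,z_2\rangle|\le\eta sL,\qquad\|z_2\|_\infty\le1.$$
This has probability $1-o(1)$, uniformly in $\omega$. Indeed, Gaussian concentration gives $\|z_1\|=\sqrt{m'}+O(\sqrt{sL})$ even after conditioning on an event of probability $e^{-Cs}$, and $\sqrt{sm}\le m^{1-2\gamma}$. The second condition follows from (4.6). The third follows from (4.5) and Hoeffding's inequality.

For a regular draw, $z_K:=z_1+z_2$ satisfies
$$\zeta+2\le|(z_K^\sharp)_j|\le\zeta+4\quad(j\in T),\qquad |(z_K^\sharp)_j|\le\zeta+1\quad(j\notin T).\tag{4.7}$$

**Lemma 4.3.** *The law of $z/\|z\|$, averaged over $\omega$ and conditioned on regularity, satisfies (4.2).*

*Proof.* For two independent draws, put $\rho:=\langle z,z'\rangle/(\|z\|\|z'\|)$ and
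$$\mathcal I:=\mathbb E\big[(1-\rho^2)^{-m'/2};\ \text{both draws regular}\ \big|\ \omega,\omega'\big].$$
It suffices to bound $\mathbb E\mathcal I$ by the right side of (4.2).

*Two density bounds.* On the event $|\langle z_1,z_2\rangle|\le\eta sL$, the density of $z_K$ relative to the standard Gaussian law on $K$ is at most
$$e^{Cs}\exp\big(\eta sL+(1+2\eta)sL\big)\le e^{(1+C\eta)sL}.$$
The density of $z_3$ relative to the standard Gaussian law on $H$ is at most
$$\frac C\kappa\left(\frac{C\sqrt{d+2}\,m^\eta}{\kappa}\right)^{d+2}\le e^{dL_*/2+C\eta sL}.$$
Given $\xi$, its density relative to the standard Gaussian law on its own line is at most $C/\kappa\le m$. Using (4.1), we obtain the following on the regular event.

**(D1)** The law of $z$ is at most $R_1:=e^{(3-\varepsilon/2+C\eta)sL}$ times the standard Gaussian law on $K\oplus H$, which has dimension $m'+3$.

**(D2)** Given $\xi$, it is at most $R_2:=e^{(1+C\eta)sL}$ times the standard Gaussian law on a subspace of $K\oplus H$ of dimension $m'+1-d$.

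*A spherical estimate.* Suppose that $z'$ is standard Gaussian in a subspace of dimension $m'+3-j$, where $0\le j\le d+2$. Suppose that a fixed $z/\|z\|$ has squared distance $a\ge j/m'$ from this subspace. Then $\rho=\sqrt{1-a}\,t$, where $t$ has density $b_{m'+3-j}(1-t^2)^{(m'-j)/2}$. Since $1-(1-a)t^2\ge(1-t^2)^{1-a}$, for every $\rho_0\ge0$,
$$\mathbb E\big[(1-\rho^2)^{-m'/2};\ |\rho|\ge\rho_0\big]\le m\exp\big(-(am'-j)\rho_0^2/2\big).\tag{4.8}$$

*All pairs.* By (D1) and (4.8) with $j=0$, we have $\mathcal I\le mR_1$.

*Pairs with $q>sm^\eta$.* By symmetry, assume that $q=|O\setminus O'|$. Under the Gaussian law on $K\oplus H$, (4.5) shows that $\|z_{O\setminus(O'\cup J')}\|^2$ has mean at least $(1-o(1))q$. By Gaussian concentration, it is below $q/2$ with probability at most $e^{-cq}$. Such $z$ contribute at most $mR_1^2e^{-cq}=o(1)$ to $\mathcal I$.

Every other regular $z$ has $am'\ge q/3$, because $K'\oplus H'\subseteq\mathbb R^{O'\cup J'}$. Thus (D2) and (4.8) give $\mathcal I\le mR_2+o(1)$.

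*Pairs with $q>m^{1-\gamma}$.* Put $\rho_0:=m^{-\gamma}$. By the same argument, $|\rho|\ge\rho_0$ contributes at most $mR_1e^{-q\rho_0^2/6}+o(1)$. This is $o(1)$, since $s\le m^{1-4\gamma}$.

On the remaining regular event, $Y:=\langle z,z'\rangle$ satisfies
$$|Y|\le2m'\rho_0,\qquad(1-\rho^2)^{-m'/2}\le e^{\vartheta Y^2/2},\qquad\vartheta:=(1+CLm^{-2\gamma})/m'.$$
Without the restriction to regular draws, (4.6) and the symmetry of $\sigma$ and $z_3$ give $\mathbb Ee^{\langle v,z\rangle}\le e^{v^T\Sigma v/2}$, where
$$\Sigma:=\Pi+(\zeta+3)^2D_O^+P_T(D_O^+)^T+P_H.$$
Here $P_T$ and $P_H$ are the projectors onto $\mathbb R^T$ and $H$. We have $\|\Sigma\|\le CL$. By (4.5) and $K'\subseteq\mathbb R^{O'}$,
$$\operatorname{tr}(\Sigma\Sigma')\le\sum_{j\in O\cap O'}\Pi_{jj}+CsL^2\le m'-(1-o(1))q.$$
Applying the bound on the moment generating function to $z$ and then to $z'$ gives, for $|t|\le4\rho_0$,
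$$\mathbb Ee^{tY}\le\det(I-t^2\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{-1/2}\le e^{t^2V/2},\qquad V:=m'-(1-o(1))q.$$
The last step uses $L^2m^{1-2\gamma}=o(q)$.

If $t\sim N(0,\vartheta)$ and $|Y|\le2m'\rho_0$, completing the square gives
$$\mathbb E_t[e^{tY};|t|\le4\rho_0]=(1-o(1))e^{\vartheta Y^2/2}.$$
Therefore
$$\mathcal I\le(1+o(1))(1-\vartheta V)^{-1/2}=(1+o(1))\sqrt{m/q}.$$

*Summation.* By Lemma 4.2, the ranges $q\le sm^\eta$, $\ sm^\eta<q\le m^{1-\gamma}$ and $m^{1-\gamma}<q\le cm$ contribute at most
$$e^{-(\varepsilon/2-C\eta)sL},\qquad e^{-(\gamma-C\eta)sL},\qquad me^{-sL/3},$$
respectively. All three tend to zero when $\eta$ is small. On the remaining range $\sqrt{m/q}$ is bounded, and it is at most $(1-1/\lambda)^{-1/2}+o(1)$ with probability $1-o(1)$. □

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$. Suppose that $s\to\infty$, $s\le m^{1-\varepsilon}$ and*
$$0\le m-\beta\le(4-\varepsilon)s\min\left\{1,\frac{\ln(m/s)}{\ln s}\right\}.$$
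*With probability tending to one, there are $s$-sparse vectors $x\ne0$ and $x^0$ with disjoint supports such that CHTP with $y=Ax$ satisfies $x^n=x^0$ for all $n$.*

*Proof.* Fix $\mathcal F$ as above. By Lemmas 4.1 and 4.3, it suffices to prove the conclusion with probability $1-o(1)$ for
$$B=G(I-zz^T/\|z\|^2),$$
uniformly over admissible $\omega$ and regular draws $z$. Here $G$ has independent $N(0,1/m)$ entries.

Let $Z:=(K\oplus\operatorname{span}(z_3))^\perp$ in $\mathbb R^{\bar\Gamma}$. Then $B|_Z=G|_Z$ is independent of $B|_K$. Also $Bz_3=-Bz_K$, so $QBz_3=0$.

Take $w,v$ from Lemma 2.2, and write $v=\alpha z_3+v_1$ with $v_1\in Z$. The distance from $v_0$ to the line through $z_3$ is at most $m^{-\eta}\|v_0\|$. On the event $\|G\|\le C$, Lemma 2.2 therefore gives $\|v-v_0\|\le Cm^{-\eta}\|v_0\|$. Hence
$$|\alpha|\ge c\|v_0\|/\kappa\ge c\|f\|/\kappa,\qquad\|v_1\|\le Cm^{-\eta}\kappa|\alpha|,\tag{4.9}$$
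and
$$u=\alpha z_K^\sharp+x_U+w-\big((B|_K)^+Gv_1\big)^\sharp.\tag{4.10}$$

We show that the last three terms are $o(|\alpha|)$ in the supremum norm. By (4.3) and (4.9), $|\alpha|\ge c\sqrt\eta\,m^\eta\to\infty$, whereas $\|x_U\|_\infty\le2$. Next, $\|w\|\le C\|f\|\le C\kappa|\alpha|=o(|\alpha|)$.

The vector $v_1$ is determined by $B|_K$ and $QG|_Z$. Given these, $(I-Q)G|_Z$ is still Gaussian. The rows of $B|_K$ have covariance $\Omega/m$ on $K$, where
$$\Omega=I-z_Kz_K^T/\|z\|^2,\qquad\Omega^{-1}=I+z_Kz_K^T/\|z_3\|^2.$$
By (F3), we may write $(B|_K)^+Gv_1=\|v_1\|\,\Xi$, where $\Xi$ has the law of $\Omega^{-1/2}g/\chi_{d+1}$ and $g$ is standard Gaussian in $K$.

By (4.7), every entry of $(\Omega^{-1/2}g)^\sharp$ has variance at most $CL/\kappa^2$. Moreover, $1/\chi_{d+1}$ is bounded in probability. Thus $\|\Xi^\sharp\|_\infty\le(\ln m)^2/\kappa$ with probability $1-o(1)$. By (4.9), the last term of (4.10) is also $o(|\alpha|)$.

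The gap in (4.7) now gives $\mathcal L_s(u)=T$. Hence $x^1=A_T^+Ax=x^0$. Finally, $T$ is disjoint from $S_0\cup M\supseteq\operatorname{supp}(x)$. □

The same construction shows that the error estimate of [1, Corollary 3.1] fails in this range even for the usual starting point.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, with probability tending to one there is an $s$-sparse $x\ne0$ for which CHTP started at $x^0=0$ has $T^1\cap\operatorname{supp}(x)=\emptyset$. In particular, $\|x^1-x\|\ge\|x^0-x\|$.*

*Proof.* Repeat the construction with $T=\emptyset$ and $z_2=0$. The first probability in Lemma 4.2 becomes $e^{-(2-C\eta)sL}$, while $R_1$ and $R_2$ each decrease by a factor $e^{sL}$. So Lemma 4.3 still holds.

Add to regularity the requirement that at least $s$ entries of $z_1$ exceed $2$ in modulus. Except with probability $e^{-cm}$, a standard Gaussian $g\in\mathbb R^O$ has at least $c'm$ entries exceeding $3$ and satisfies $\|g-\Pi g\|^2\le c'm/2$, for a constant $c'>0$. The new requirement thus fails with probability at most $e^{Cs-cm}=o(1)$.

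By (4.10), $|u_j|\le(1+o(1))|\alpha|$ on $\operatorname{supp}(x)$, while at least $s$ other entries have modulus at least $(2-o(1))|\alpha|$. □

## 5. Conclusions

For Gaussian matrices with $N/m\to\lambda\in(1,\infty)$, exact measurements and sufficiently small $s/m$, the finite recovery guarantee of [1] extends to all $s\le\beta\le m-(4+\varepsilon)s$. When $1\ll s\le\sqrt m$, the constant $4$ cannot be lowered, since spurious fixed points then appear. When $\sqrt m<s\le m^{1-\varepsilon}$, we have determined only the order of the gap.

The threshold concerns recovery of all signals from all $s$-sparse starting points, as in the theorems of [1]. For the start $x^0=0$, Corollary 4.1 rules out the contraction estimate but not eventual recovery. The thresholds for that start and for random signals remain open.

## References

1. L. Geng, J. Zhou, Z. Sun, J. Tang, Compressive hard thresholding pursuit algorithm for sparse signal recovery, *AIMS Math.*, **7** (2022), 16811–16831.
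2. S. Foucart, Hard thresholding pursuit: An algorithm for compressive sensing, *SIAM J. Numer. Anal.*, **49** (2011), 2543–2563.
3. W. Dai, O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, *IEEE Trans. Inform. Theory*, **55** (2009), 2230–2249.
4. D. Needell, J. A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.*, **26** (2009), 301–321.
5. Y. B. Zhao, Z. Q. Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms, arXiv:2007.01451.
6. P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137.
7. J. D. Blanchard, C. Cartis, J. Tanner, A. Thompson, Phase transitions for greedy sparse approximation algorithms, arXiv:1004.1821.
8. Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.
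9. M. Belkin, D. Hsu, J. Xu, Two models of double descent for weak features, *SIAM J. Math. Data Sci.*, **2** (2020), 1167–1180.
10. C. Cartis, A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406.
11. M. Rudelson, R. Vershynin, The smallest singular value of a random rectangular matrix, arXiv:0802.3956.
12. D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. FOCS*, 2008, 793–802.
13. B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *Proc. STOC*, 2011, 31–40.
14. S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
15. N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.*, **53** (2011), 217–288.
16. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
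17. S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: A survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.
18. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, **62** (1967), 626–633.
19. T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.*, **6** (1955), 170–176.
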